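# Flat segments and slopes in the zero-temperature log-gamma polymer from Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature limit of the log-gamma polymer is studied with one end fixed and the other confined to a segment of a line. Its optimal energy is shown to be distributed as the squared operator-norm distance from a complex Gaussian matrix to a space of antisymmetric matrices. The identity holds at finite size, and jointly for any family of disjoint segments. In the semi-discrete (Brownian) version of the model, a Gaussian representation is obtained for all piecewise affine boundary conditions. For half-flat boundary conditions in this version, the slope is the inverse strength of a pairing term added to a GUE matrix, and the crossover from the GUE to the GOE Tracy–Widom distribution occurs at a critical strength.

**Contents.** 1. Introduction and conclusions. 2. Review of the model and quantities of interest. 3. The one-segment contribution. 4. Boundary conditions with slopes. 5. Large-size limit.

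## 1 Introduction and conclusions

In the Kardar–Parisi–Zhang (KPZ) class, the boundary condition selects a symmetry class of random matrices: unitary for a droplet, orthogonal for a flat interface. For directed polymers at zero temperature with exponential weights, the correspondence is exact at finite size. The point-to-point energy is distributed as the top eigenvalue of a complex Wishart matrix [3], and the point-to-line energy as that of a real one [4]. Brownian counterparts of the second identity were found in [5, 6].

Grange [1] considered the log-gamma polymer [2] with parameter $\gamma$ and half-flat boundary conditions of slope $w$,
$$Z_w(x,t)=\sum_{y\le 0}e^{wy}Z(x,t|y,0).$$
A non-rigorous replica calculation, following [7], led to a Fredholm determinant that passes from the GUE to the GOE distribution as $x$ and $w$ vary. Both ends of this crossover are named after matrices. We ask which Gaussian model lies between them, and what the cut-off and the slope of the boundary condition become in that model.

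The intermediate laws are known through formulas. The limit is the marginal of the Airy$_{2\to1}$ process [8, 9], and finite-size determinants were obtained in [10]. For non-intersecting Brownian bridges, the maximum over an initial time interval was studied in [11], with matrix descriptions when the interval is full or shrinks to a point. Further determinantal formulas for such maxima are given in [12]. The classical orthogonal-to-unitary transition ensemble appears in another geometry, that of half-space growth [13].

Fix $N\ge1$ and $\alpha_1,\dots,\alpha_N>0$. Let $e_{ij}$, $1\le i\le j\le N$, be independent exponential variables of rates $\alpha_i+\alpha_j$. Let $G_k$ be the largest sum of weights along a path from $(1,N)$ to $(k,k)$ with steps $(1,0)$ and $(0,-1)$.

This is the zero-temperature limit of the model of [1]. Indeed, for an inverse-gamma weight $\omega$, the variable $\gamma\log\omega$ converges to a standard exponential as $\gamma\to0$. Take $\alpha_i=1/2$, $N=t+1$ and $n=t/2-x+1$, with $|x|\le t/2$. Then
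$$\gamma\log Z_{w/\gamma}(x,t)\ \xrightarrow[\gamma\to0]{\text{law}}\ \max_{k\le n}\big(G_k+w(k-n)\big).\tag{1}$$

Let $K$ be an $N\times N$ matrix of independent circular complex Gaussian entries with $\mathbb E|K_{ij}|^2=1/(\alpha_i+\alpha_j)$. For a segment of integers $S=[a,c]\subset[1,N]$, let $K^S$ be the submatrix with rows $[1,c]$ and columns $[a,N]$. Define
$$\mathcal E_S=\min_{\Omega}\|K^S+\Omega\|^2,\tag{2}$$
where $\|\cdot\|$ is the operator norm and $\Omega=-\Omega^T$ runs over complex antisymmetric matrices supported on $S\times S$.

**Theorem 1.** *For pairwise disjoint segments $S_1,\dots,S_r$,*
$$\Big(\max_{k\in S_j}G_k\Big)_{1\le j\le r}\ \overset{\text{law}}{=}\ \big(\mathcal E_{S_j}\big)_{1\le j\le r}.$$

For a single site, $\mathcal E_S$ is the top eigenvalue of a complex Wishart matrix. For $S=[1,N]$ it is the squared norm of the symmetric part of $K$, which recovers the orthogonal ensemble when the $\alpha_i$ are equal. For the half-line $S=[1,n]$, write $K^S=(K_0\ Y)$ with $K_0$ square. Lemma 5 below gives
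$$\max_{k\le n}G_k\ \overset{\text{law}}{=}\ \max_{v\in\mathbb C^n,\ \|v\|=1}\Big(\|Y^Tv\|^2+|v^TK_0v|^2\Big).\tag{3}$$
The first term is a Wishart form, and the second is a pairing term. Since Theorem 1 is a joint statement, it also covers every piecewise constant boundary profile, and gives the probability that the free end lies in a given segment.

On the lattice, a non-zero slope requires cutting the line into single sites. In the semi-discrete model it enters as a coupling constant. Let $H(\tau)$ be an $n\times n$ Hermitian Brownian motion, normalised so that $v^*Hv$ has unit variance per unit time for every unit vector $v$. When $H(0)=0$, the process $\lambda_{\max}(H(\tau))$ is distributed as the optimal energy of the Brownian polymer with $n$ levels whose ends are a distance $\tau$ apart [14].

Let $X$ be a complex symmetric $n\times n$ matrix with density proportional to $e^{-\operatorname{tr}XX^*}$. For each unit vector $v$, the variable $|v^TXv|^2$ is a standard exponential.

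**Theorem 2.** *Let $H(0)$ be any deterministic Hermitian matrix. Let $0\le\tau_0<\dots<\tau_r$, and let $\phi_1,\dots,\phi_r$ be affine functions. Let $X_1,\dots,X_r$ be independent copies of $X$, independent of $H$. Put*
$$p_j(v)=v^*H(\tau_{j-1})v-\phi_j(\tau_{j-1}),\qquad p_j'(v)=v^*H(\tau_j)v-\phi_j(\tau_j),$$
$$\mathcal M_j=\max_{\|v\|=1}\frac12\Big(p_j(v)+p_j'(v)+\sqrt{(p_j(v)-p_j'(v))^2+2(\tau_j-\tau_{j-1})|v^TX_jv|^2}\Big).\tag{4}$$
*Then, jointly with the spectra of the matrices $H(\tau_j)$,*
$$\Big(\sup_{\tau_{j-1}\le\tau\le\tau_j}\big(\lambda_{\max}(H(\tau))-\phi_j(\tau)\big)\Big)_{1\le j\le r}\ \overset{\text{law}}{=}\ (\mathcal M_j)_{1\le j\le r}.$$
*If $\phi_r$ has slope $w>0$, one may take $\tau_r=\infty$, omit the last spectrum, and set*
$$\mathcal M_r=\max_{\|v\|=1}\Big(p_r(v)+\frac1{2w}|v^TX_rv|^2\Big).$$

For $n=1$, Eq. (4) is the classical expression for the maximum of a Brownian bridge in terms of one exponential variable. The theorem says that this rule extends to the top eigenvalue when the exponential is replaced by $|v^TXv|^2$. Two pieces give the wedge with slopes $w,w'$ from which the half-flat condition is defined in [1]. The single piece $[0,\infty)$ with $H(0)=0$ gives the identity of [5].

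For the half-flat case, let $A=H(1)$ with $H(0)=0$, so that $A$ is a GUE matrix. Theorem 2 gives
$$\sup_{\tau\ge1}\big(\lambda_{\max}(H(\tau))-w(\tau-1)\big)\ \overset{\text{law}}{=}\ M_n(w):=\max_{\|v\|=1}\Big(v^*Av+\frac1{2w}|v^TXv|^2\Big).\tag{5}$$
Equivalently, $M_n(w)=\max_{\rho\ge0}\big(\lambda_{\max}(\mathcal H_\rho)-w\rho^2/2\big)$, where $\mathcal H_\rho$ is the real symmetric $2n\times2n$ matrix of the form $v^*Av+\rho\operatorname{Re}v^TXv$. This matrix has a doubled GUE spectrum at $\rho=0$ and is a GOE matrix at $\rho=\sqrt2$. The slope is therefore the cost of breaking the unitary symmetry.

Let $\chi_1$ and $\chi_2$ denote GOE and GUE Tracy–Widom variables.

**Corollary 3.** *As $n\to\infty$, the following limits hold in law.*

1. *If $w=\sqrt n-\kappa n^{1/6}$ with $\kappa$ fixed, then $n^{1/6}(M_n(w)-2\sqrt n)\to\mathcal A_{2\to1}(\kappa)+\max(0,\kappa)^2$.*
2. *If $(w-\sqrt n)n^{-1/6}\to+\infty$, then $n^{1/6}(M_n(w)-2\sqrt n)\to\chi_2$.*
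3. *If $w=\theta\sqrt n$ with $0<\theta<1$ fixed, then $2^{2/3}n^{-1/3}w\,(M_n(w)-w-n/w)\to\chi_1$.*

All these results are at zero temperature, and nothing is proved here for fixed $\gamma>0$. The contribution of this paper lies in the finite-size joint laws of Theorems 1 and 2. Corollary 3 combines them with known asymptotics.

Section 2 reviews the exact results that are used, which suffice for segments reduced to single sites. Section 3 deforms the energy (2) without changing its law, and proves Theorem 1. The deformation argument is in the spirit of Moser's method and of the Duistermaat–Heckman theorem [15]. Section 4 chooses a special value of the deformation parameter to prove Theorem 2, and Section 5 treats large sizes.

## 2 Review of the model and quantities of interest

### 2.1 Spectra of corner submatrices

Let $C_k$ be the submatrix of $K$ with rows $[1,k]$ and columns $[k,N]$. Let $C_k'$ be the one with rows $[1,k]$ and columns $[k+1,N]$. Denote their non-zero squared singular values, in decreasing order, by $\lambda^k$ and $\mu^k$. The sequences $\mu^0$ and $\mu^N$ are empty.

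We write $|\lambda|$ for the sum of the entries of $\lambda$. We write $\mu\prec\lambda$ if $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge0$, after padding with zeros. The following proposition is assembled from known facts.

**Proposition 4.** *The array $(\lambda^1,\mu^1,\dots,\mu^{N-1},\lambda^N)$ has density proportional to*
$$\prod_{k=1}^N e^{-\alpha_k(2|\lambda^k|-|\mu^{k-1}|-|\mu^k|)}\,\mathbf 1(\mu^{k-1}\prec\lambda^k)\,\mathbf 1(\mu^k\prec\lambda^k).\tag{6}$$
*Moreover, $(\|C_k\|^2)_{k\le N}$ has the law of $(G_k)_{k\le N}$.*

*Proof.* First take $\alpha_i=1/2$. The spectra then form a Markov chain. To see this, let $C$ be one of the submatrices. The earlier spectra are functions of $CC^*$ and of the entries to the left of $C$. The later spectra are functions of $C^*C$ and of the entries below $C$. These two sets of entries are independent of each other and of $C$. By bi-unitary invariance, $CC^*$ and $C^*C$ are independent given the singular values of $C$.

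For $\lambda$ with $\ell\le p$ entries, put $V_p(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{p-\ell}$. We use two standard densities, stated up to constants [16].

- The spectrum $\lambda$ of a standard complex Gaussian $p\times q$ matrix has density $V_p(\lambda)V_q(\lambda)e^{-|\lambda|}$.
- Its joint density with the spectrum $\mu$ obtained by deleting a row is $V_{p-1}(\mu)V_q(\lambda)e^{-|\lambda|}\mathbf 1(\mu\prec\lambda)$. The same holds for columns, with $p$ and $q$ exchanged.

The density of the chain is the product of the densities of consecutive pairs, divided by those of the intermediate terms. All factors $V$ cancel, which leaves (6).

For general $\alpha$, observe that
$$\sum_{i\le j}(\alpha_i+\alpha_j)|K_{ij}|^2=\sum_k\alpha_k\big(2|\lambda^k|-|\mu^{k-1}|-|\mu^k|\big).\tag{7}$$
The change of measure is thus a function of the array, and (6) follows.

Finally, the piecewise linear RSK correspondence [17] is a volume-preserving bijection from non-negative arrays $(e_{ij})_{i\le j}$ onto the interlacing arrays in (6). Under it, $\lambda^k_1=G_k$, while $|\lambda^k|$ and $|\mu^k|$ are the sums of the weights over the rectangles defining $C_k$ and $C'_k$. Hence (7) holds with $e_{ij}$ in place of $|K_{ij}|^2$, and the image of the exponential weights also has density (6). ∎

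### 2.2 Non-colliding Brownian bridges

Started from a simple spectrum, the eigenvalues of a Hermitian Brownian motion are independent Brownian motions conditioned not to collide. Given their values $b_1<\dots<b_n$ at time $0$ and $d_1<\dots<d_n$ at time $1$, they are non-colliding bridges. This conditional law is unchanged by adding a scalar drift.

When all $b_i$ and $d_j$ are positive, the Karlin–McGregor formula and the reflection principle show that the bridges stay positive with probability
$$\Pi(b,d)=\frac{\det[e^{b_id_j}-e^{-b_id_j}]}{\det[e^{b_id_j}]}.\tag{8}$$

## 3 The one-segment contribution

Fix $S=[a,c]$ and a diagonal matrix $g$ with positive entries. Throughout this section $v\in\mathbb C^{[1,c]}$ and $u\in\mathbb C^{[a,N]}$. These vectors are extended by zeros when necessary, and $v_S,u_S$ denote their restrictions to $S$.

Let $\mathcal V^g$ be the compact set of pairs of unit vectors $(v,u)$ such that $u_S$ and $gv_S$ are linearly dependent. Define
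$$\mathcal E^g_S(K)=\max_{(v,u)\in\mathcal V^g}|v^TKu|^2.\tag{9}$$
We shall see that $g=1$ gives (2), that a degenerate $g$ gives the corner submatrices, and that the law does not depend on $g$.

### 3.1 Two expressions of the energy

**Lemma 5.** *With $\Omega$ as in (2), one has $\mathcal E^g_S(K)=\min_\Omega\|K^S+\Omega g^{-1}\|^2$.*

*Proof.* Let $L$ be the space of matrices $R$, of the size of $K^S$, whose $S\times S$ block $R_{SS}$ makes $R_{SS}g^{-1}$ symmetric. Under the pairing $\sum K_{ij}R_{ij}$, its annihilator is the space of matrices $\Omega g^{-1}$. By duality between the operator norm and the trace norm $\|\cdot\|_1$,
$$\min_\Omega\|K^S+\Omega g^{-1}\|=\max\Big\{\Big|\sum K_{ij}R_{ij}\Big|:\ R\in L,\ \|R\|_1\le1\Big\}.$$
For unit vectors, $vu^T\in L$ exactly when $(v,u)\in\mathcal V^g$. It therefore suffices to write every $R\in L$ as a sum of rank-one elements of $L$ whose trace norms add up to $\|R\|_1$.

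We use induction on the rank $\ell$. Take a reduced singular value decomposition $R=V\Sigma W^T$. Set $P=V\Sigma^{1/2}$ and $P'=W\Sigma^{1/2}$. For a unit vector $\eta\in\mathbb C^\ell$, put $R_1=(P\eta)(P'\bar\eta)^T$. Then
$$R_1=V\,\Sigma^{1/2}\eta\eta^*\Sigma^{1/2}\,W^T,\qquad R-R_1=V\,\Sigma^{1/2}(1-\eta\eta^*)\Sigma^{1/2}\,W^T.$$
The middle factors are positive semidefinite, of ranks $1$ and $\ell-1$. Hence $\|R_1\|_1+\|R-R_1\|_1=\|R\|_1$.

It remains to choose $\eta$ so that $R_1\in L$. Let $P_S,P'_S$ be the rows of $P,P'$ indexed by $S$. We need $P_S\eta$ and $g^{-1}P'_S\bar\eta$ to be linearly dependent. If $P_S$ or $P'_S$ has a non-trivial kernel, we choose $\eta$ so that one of these vectors vanishes.

Otherwise, the symmetry of $P_S(g^{-1}P_S')^T$ shows that $P_S$ and $g^{-1}P'_S$ have the same range. Thus $g^{-1}P_S'=P_S\Lambda$ for a square matrix $\Lambda$, and the same symmetry gives $\Lambda=\Lambda^T$. Takagi's factorisation provides a unit vector $\eta$ with $\Lambda\bar\eta=\sigma\eta$ for some $\sigma\ge0$. Then $g^{-1}P'_S\bar\eta=\sigma P_S\eta$, as required. ∎

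In particular $\mathcal E^1_S=\mathcal E_S$. For $S=[1,n]$ and $K^S=(K_0\ Y)$, maximising over $u$ in (9) gives
$$\mathcal E^g_{[1,n]}=\max_{\|v\|=1}\Big(\frac{|v^TK_0gv|^2}{\|gv\|^2}+\|Y^Tv\|^2\Big).\tag{10}$$

The next lemma is a form of Arveson's distance formula [18].

**Lemma 6.** *If $g_i=\delta^{-i}$, then $\mathcal E_S^g(K)\to\max_{k\in S}\|C_k\|^2$ as $\delta\to0$.*

*Proof.* For $(v,u)\in\mathcal V^g$ and $i>j$ in $S$, we have $v_iu_j=\delta^{i-j}v_ju_i$. A limit point $(v,u)$ of maximisers therefore satisfies $v_iu_j=0$ whenever $i>j$. So there is $k\in S$ such that $v$ is supported in $[1,k]$ and $u$ in $[k,N]$. This proves the upper bound.

For the lower bound, an optimal $\Omega g^{-1}$ has norm at most $2\|K\|$. Its diagonal vanishes, and for $i<j$ its $(i,j)$ entry is $-\delta^{j-i}$ times its $(j,i)$ entry. All its entries with $i\le j$ therefore tend to zero. Since $C_k$ only involves such entries, $\|C_k\|\le\|K^S+\Omega g^{-1}\|+o(1)$ for $k\in S$. ∎

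### 3.2 A rotation that preserves the Gaussian measure

The density of $K$ is proportional to $e^{-Q(K)}$, where $Q(K)=\sum_{i,j}(\alpha_i+\alpha_j)|K_{ij}|^2$. Let $(v,u)$ be a maximiser in (9), and put $z=v^TKu$. For real $\theta$, define
$$K_\theta=K+(e^{i\theta}-1)\,z\,\bar v\bar u^T.\tag{11}$$

**Lemma 7.** *The matrix $K_\theta$ has the following properties.*

1. *$\mathcal E_S^g(K_\theta)=\mathcal E^g_S(K)$, and $(v,u)$ is a maximiser for $K_\theta$, with $v^TK_\theta u=e^{i\theta}z$.*
2. *$Q(K_\theta)=Q(K)$.*
3. *The singular values of $C'_c$ are unchanged, and so is $\mathcal E^g_{S'}$ for every segment $S'$ disjoint from $S$.*

*Proof.* Let $\widehat K=K^S+\Omega g^{-1}$ be optimal in Lemma 5. Since $v^T\Omega g^{-1}u=0$, we have $v^T\widehat Ku=z$ and $|z|=\|\widehat K\|$. Equality in the Cauchy–Schwarz inequality gives $\widehat Ku=z\bar v$ and $v^T\widehat K=z\bar u^T$. Therefore
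$$\widehat K_\theta:=K_\theta^S+\Omega g^{-1}=U\widehat K=\widehat KU',\tag{12}$$
with the unitary matrices
$$U=1+(e^{i\theta}-1)\bar vv^T,\qquad U'=1+(e^{i\theta}-1)uu^*.$$
Thus $\mathcal E^g_S(K_\theta)\le\|\widehat K_\theta\|^2=|z|^2$. Since $v^TK_\theta u=e^{i\theta}z$, the first claim follows.

By (12), $\widehat K_\theta$ and $\widehat K$ have the same row norms and the same column norms. Hence $Q(\widehat K_\theta)=Q(\widehat K)$. Moreover, the increment in (11) is orthogonal to $\Omega g^{-1}$ for the Hermitian form $Q$, because
$$\sum_{i,j\in S}(\alpha_i+\alpha_j)\,\Omega_{ij}\,v_i\,g_j^{-1}u_j=0.$$
Here $\Omega_{ij}$ is antisymmetric and the rest of the summand is symmetric. This proves the second claim.

The matrix $\Omega$ vanishes in the columns $j>c$. In these columns, (12) shows that passing from $K$ to $K_\theta$ multiplies the rows $[1,c]$ by $U$ and fixes the other rows. This preserves the singular values of $C_c'$.

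If $S'$ lies to the right of $S$, it follows that $K_\theta^{S'}=(U\oplus1)K^{S'}$. The factor $U\oplus1$ fixes every matrix supported on $S'\times S'$, so Lemma 5 shows that $\mathcal E^g_{S'}$ is unchanged. If $S'$ lies to the left of $S$, the same argument applies to the rows $i<a$, with right multiplication by $U'$. ∎

The function $\mathcal E=\mathcal E^g_S$ is semialgebraic. It is therefore smooth and positive on an open set $\mathcal U$ of full Lebesgue measure [19].

For $K\in\mathcal U$ and any maximiser $(v,u)$, the function $K'\mapsto|v^TK'u|^2$ touches $\mathcal E$ from below at $K$. Consequently
$$\Xi(K):=\Big(\frac{\partial\mathcal E}{\partial\bar K_{ij}}\Big)_{i,j}=z\,\bar v\bar u^T.\tag{13}$$
So on $\mathcal U$ the maximiser is unique up to the phases of $v$ and $u$, and (11) defines a smooth map
$$T_\theta(K)=K+(e^{i\theta}-1)\,\Xi(K).$$

**Lemma 8.** *For every $\theta$, the map $T_\theta$ preserves the law of $K$.*

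*Proof.* If $K$ and $T_\theta K$ both lie in $\mathcal U$, Lemma 7 and Eq. (13) give
$$\Xi(T_\theta K)=e^{i\theta}\,\Xi(K).\tag{14}$$
Near any point of $\mathcal U$, and for small $\theta$, the map $T_\theta$ is thus the flow of the vector field $i\Xi$. This field is Hamiltonian, hence divergence-free. The real Jacobian determinant of $T_\theta$ at that point is therefore $1$ for small $\theta$. It is a trigonometric polynomial in $\theta$, so it equals $1$ for all $\theta$.

It follows that $T_\theta$ is a local diffeomorphism on $\mathcal U$, and that $\mathcal U_\theta=\mathcal U\cap T_\theta^{-1}\mathcal U$ has full measure. On $\mathcal U_\theta$, Eq. (14) gives $T_{-\theta}T_\theta=\mathrm{id}$, so $T_\theta$ is injective there.

Since $T_\theta$ preserves volume and $Q$, it sends the Gaussian measure to the restriction of that measure to $T_\theta\mathcal U_\theta$. This restriction has mass one, so it is the Gaussian measure itself. ∎

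### 3.3 Independence of the deformation parameter

**Proposition 9.** *For disjoint segments $S_1,\dots,S_r$ and any positive diagonal $g$,*
$$\big(\mathcal E^g_{S_j}\big)_{j\le r}\ \overset{\text{law}}{=}\ \Big(\max_{k\in S_j}\|C_k\|^2\Big)_{j\le r}.$$
*For a single segment $S=[a,c]$, the identity also holds jointly with $\mu^c$.*

*Proof.* The variable $\mathcal E_S^g$ depends only on the entries of $g$ indexed by $S$, so we may vary $g$ on one segment $S$ at a time. Let $h$ be real, diagonal and supported on $S$. Write $\mathcal E_\epsilon$ for the energy of $S$ with parameter $ge^{\epsilon h}$. Then
$$\mathcal E_\epsilon=\max_{(v,u)\in\mathcal V^g}\frac{|v^TKe^{\epsilon h}u|^2}{\|e^{\epsilon h}u\|^2}.$$
Near $\epsilon=0$ this is Lipschitz in $\epsilon$, with constant $O(\|K\|^2)$.

For $K\in\mathcal U$, the maximiser at $\epsilon=0$ is unique up to phases. The envelope theorem then shows that $\mathcal E_\epsilon$ is differentiable at $0$, with derivative
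$$\dot{\mathcal E}(K)=2\operatorname{Re}\big(\bar z\;v^TK\dot u\big),\qquad \dot u=hu-(u^*hu)\,u.$$
Now apply $T_\pi$. It keeps the maximiser $(v,u)$ and changes $z$ into $-z$. It leaves $v^TK\dot u$ unchanged, since $u^*\dot u=0$. Hence $\dot{\mathcal E}\circ T_\pi=-\dot{\mathcal E}$ almost surely.

Let $f\in C_c^1(\mathbb R)$. Let $F$ be a bounded measurable function of the energies of the other segments, or of $\mu^c$ in the case of a single segment. By Lemma 7, both $\mathcal E_0$ and $F$ are invariant under $T_\pi$. Dominated convergence and Lemma 8 give
$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathbb E\big[f(\mathcal E_\epsilon)F\big]=\mathbb E\big[f'(\mathcal E_0)\,\dot{\mathcal E}\,F\big]=0.$$
As $g$ was arbitrary, the derivative vanishes at every $\epsilon$. The joint law is therefore independent of $g$. Lemma 6 identifies it, on taking $g_i=\delta^{-i}$ and $\delta\to0$. ∎

Taking $g=1$, and using Lemma 5 and Proposition 4, proves **Theorem 1**.

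Disjointness is needed. For $N=2$, the variable $\mathcal E_{[1,2]}$ depends on $K_{21}$, whereas $\max(\mathcal E_{\{1\}},\mathcal E_{\{2\}})$ does not. These two variables are equal in law but not almost surely.

## 4 Boundary conditions with slopes

### 4.1 Determinantal form of the pairing constraint

We now apply Proposition 9 with $g^2$ equal to the diagonal matrix of the rates.

**Proposition 10.** *Let $B=\operatorname{diag}(b)$ with $0<b_1<\dots<b_n$. Let $D$ be independent of $X$ and have spectrum $0<d_1<\dots<d_n$. Suppose its density with respect to the unitarily invariant measure on such matrices is proportional to $e^{\operatorname{tr}BD}$. Then, for almost every $d$,*
$$\mathbb P\Big(|v^TXv|^2\le2\,(v^*Bv)(v^*Dv)\ \text{ for all }v\Big)=\Pi(b,d).\tag{15}$$

*Proof.* Take $N=2n$ and $S=[1,n]$. Set $\alpha_i=b_i$ and $g_i=\sqrt{b_i}$ for $i\le n$, and $\alpha_i=1$ for $i>n$.

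In the polynomial $v^TK_0gv$, the coefficient of $v_i^2$ has variance $b_i/(2b_i)=1/2$. For $i<j$, the coefficient of $v_iv_j$ has variance $(b_i+b_j)/(b_i+b_j)=1$. The coefficients are independent, so this polynomial is distributed as $v^TXv/\sqrt2$.

Fix $s>0$ and put $D=s-\bar YY^T$. Its eigenvalues are $d_j=s-\mu^n_j$, and they have a positive density on $\{d_1<\dots<d_n<s\}$. The density of $Y$ is proportional to $e^{-\operatorname{tr}(B+1)\bar YY^T}$. Given its spectrum, $D$ therefore has the law in the statement.

By (10), the event in (15) is $\{\mathcal E_S^g\le s\}$. By Proposition 9, its conditional probability given the spectrum of $D$ is
$$\mathbb P\big(\lambda^k_1\le s\text{ for all }k\le n\ \big|\ \mu^n\big).\tag{16}$$

We compute (16) from (6), in the variables $s-\lambda^k$ and $s-\mu^k$. With the constraint in (16), these form a continuous symplectic Gelfand–Tsetlin pattern, as in [10]. The positivity of the entries of $\lambda^k$ and $\mu^k$ is automatic for $k\le n$, since they are all at least $\mu^n_n$.

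For $y_0\in\{0,-\infty\}$, define $I_0=1$ and
$$I_k(y)=\int e^{b_k(2|x|-|y|-|y'|)}\,I_{k-1}(y')\,dy'\,dx.$$
The integral runs over $y_{j-1}\le x_j\le y_j$ for $1\le j\le k$, and over $x_j\le y'_j\le x_{j+1}$ for $1\le j<k$. Then (16) is the value of $I_n(d)$ for $y_0=0$, divided by its value for $y_0=-\infty$.

Put $\varphi_i(x)=e^{b_ix}-e^{-b_ix}$ if $y_0=0$, and $\varphi_i(x)=e^{b_ix}$ if $y_0=-\infty$. We claim that
$$I_k(y)=c_k\det[\varphi_i(y_j)]_{i,j\le k},$$
where $c_k\ne0$ does not depend on the choice of $y_0$.

Assume this for $k-1$ and write $\beta=b_k$. For $i<k$, the function
$$\Phi_i(x)=\frac{e^{-\beta x}\big(\varphi_i'(x)+\beta\varphi_i(x)\big)}{b_i^2-\beta^2}$$
has derivative $e^{-\beta x}\varphi_i(x)$. Set $\Phi_k=1$. Integrating column by column in $y'$ gives $(-1)^{k-1}c_{k-1}\det[\Phi_i(x_j)]_{i,j\le k}$. Next,
$$e^{2\beta x}\Phi_i=\frac{(e^{\beta x}\varphi_i)'}{b_i^2-\beta^2}\quad(i<k),\qquad e^{2\beta x}\Phi_k=\frac{(e^{\beta x}\varphi_k)'}{2\beta}.$$
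Each function $e^{\beta x}\varphi_i(x)$ vanishes at $y_0$. Integrating column by column in $x$ therefore gives $\det[e^{\beta y_j}\varphi_i(y_j)]$, times a constant independent of $y_0$. The factor $e^{-\beta|y|}$ removes the exponentials, which proves the claim.

Thus (16) equals $\Pi(b,d)$. Since $s$ is arbitrary, (15) follows. ∎

### 4.2 Piecewise affine profiles

We prove **Theorem 2**. Both families of variables are Lipschitz functions of $H(0)$, so we may assume that $H(0)$ has simple spectrum. Every $H(\tau_j)$ then has simple spectrum almost surely. Suppose first that $\tau_r<\infty$.

The law of the increments of $H$ is invariant under unitary conjugation, and that of $X$ under $X\mapsto U^TXU$. Consider the pair formed by the $j$-th variable and the spectrum of $H(\tau_j)$. In each of the two families, its conditional law given the past depends only on the spectrum of $H(\tau_{j-1})$. It is therefore enough to compare one step, with $H(\tau_{j-1})$ fixed and diagonal.

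For a level $s$, put
$$B=\frac{s+\phi_j(\tau_{j-1})-H(\tau_{j-1})}{\sqrt{\tau_j-\tau_{j-1}}},\qquad D=\frac{s+\phi_j(\tau_j)-H(\tau_j)}{\sqrt{\tau_j-\tau_{j-1}}}.$$
Discard the finitely many values of $s$ for which $B$ is singular, and condition on the spectrum of $D$.

If $B$ or $D$ has a negative eigenvalue, both variables exceed $s$. Otherwise, let $b$ and $d$ be their spectra. By Brownian scaling and Section 2.2, the supremum is at most $s$ with conditional probability $\Pi(b,d)$.

On the other hand, squaring in (4) shows that $\mathcal M_j\le s$ exactly when
$$|v^TX_jv|^2\le2\,(v^*Bv)(v^*Dv)\quad\text{for all }v.$$
The density of $D$ is proportional to $e^{-\operatorname{tr}(D-B-m)^2/2}$ for a scalar $m$. Given its spectrum, the density is therefore proportional to $e^{\operatorname{tr}BD}$. By Proposition 10, the conditional probability is again $\Pi(b,d)$. This proves the theorem for finite $\tau_r$.

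Now let $T=\tau_r-\tau_{r-1}\to\infty$, keeping $X_r$ fixed. Almost surely, $(p_r(v)-p'_r(v))/T\to w$ uniformly in $v$. The function maximised in (4) then converges uniformly to $p_r(v)+|v^TX_rv|^2/(2w)$. The supremum over $[\tau_{r-1},\tau_r]$ increases to the supremum over the half-line. This proves the last assertion. ∎

## 5 Large-size limit

Let $H(0)=0$. We use two known results. First, the process
$$\mathcal A^{(n)}(y)=n^{1/6}\Big(\lambda_{\max}\big(H(1+2yn^{-1/3})\big)-2\sqrt n-2yn^{1/6}\Big)$$
converges in law to $\mathcal A_2(y)-y^2$, uniformly on compact sets, where $\mathcal A_2$ is the Airy$_2$ process [20, 21].

Second, by [21, Section 4], there is a constant $c_0$ such that the bound
$$\lambda_{\max}(H(\tau))\le2\sqrt{n\tau}+\sqrt\tau\,n^{-1/6}\Big(m+c_0\log^{2/3}\big(1+n^{1/3}|\log\tau|\big)\Big)\quad\text{for all }\tau>0\tag{17}$$
holds with probability tending to $1$ as $m\to\infty$, uniformly in $n$.

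### 5.1 Crossover regime

For $w=\sqrt n-\kappa n^{1/6}$, Eq. (5) gives
$$n^{1/6}\big(M_n(w)-2\sqrt n\big)\ \overset{\text{law}}{=}\ \sup_{y\ge0}\big(\mathcal A^{(n)}(y)+2\kappa y\big).$$
On the event (17), for $y\ge0$,
$$\mathcal A^{(n)}(y)\le-\frac{y^2}{1+2yn^{-1/3}}+\sqrt{1+2y}\,\big(m+c_0\log^{2/3}(1+2y)\big).$$
If $y\ge R$ and $n\ge R^3$, the first term is at most $-Ry/3$. The region $y\ge R$ is thus negligible for large $R$, and the supremum converges in law to
$$\sup_{y\ge0}\big(\mathcal A_2(y)-y^2+2\kappa y\big)\ \overset{\text{law}}{=}\ \kappa^2+\sup_{y\le\kappa}\big(\mathcal A_2(y)-y^2\big).$$
The last identity uses the stationarity and reversibility of $\mathcal A_2$.

By [9, Theorem 1], the supremum on the right is distributed as $\mathcal A_{2\to1}(\kappa)-\min(0,\kappa)^2$. This proves part 1 of Corollary 3. By [9, Eq. (1.7)], the limiting distribution function at $\sigma$ is $\det(1-\mathcal K)_{L^2(0,\infty)}$, with
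$$\mathcal K(\xi,\xi')=\int_0^\infty\Big(\mathrm{Ai}(\xi+\sigma+y)+e^{2\kappa y}\mathrm{Ai}(\xi+\sigma-y)\Big)\mathrm{Ai}(\xi'+\sigma+y)\,dy.\tag{18}$$
The kernel proposed in [1] is also the sum of an Airy kernel and a reflected term. There the reflected term is multiplied by $4/(\gamma-1)$. No such factor occurs in (18).

### 5.2 GUE limit

Suppose that $(w-\sqrt n)n^{-1/6}\to+\infty$. For each fixed $\kappa$ and all large $n$,
$$\lambda_{\max}(A)\le M_n(w)\le M_n(\sqrt n-\kappa n^{1/6}).$$
After rescaling, the left side converges to $\chi_2$. The limit law of the right side tends to that of $\chi_2$ as $\kappa\to-\infty$ [9, Eq. (1.10)]. This proves part 2.

### 5.3 GOE limit

Let $w=\theta\sqrt n$ with $0<\theta<1$. By Theorem 2 and Takagi's factorisation,
$$\sup_{\tau\ge0}\big(\lambda_{\max}(H(\tau))-w\tau\big)\ \overset{\text{law}}{=}\ \frac{\|X\|^2}{2w}.\tag{19}$$
The eigenvalues of $2XX^*$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-|\lambda|/2}$. This is the density of the real Wishart ensemble of size $(n+1)\times n$. By [22],
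$$\frac{2\|X\|^2-4n}{2^{4/3}n^{1/3}}\to\chi_1.$$
In particular, (19) equals $(1/\theta+o(1))\sqrt n$ in probability.

By (17), the supremum restricted to $\tau\le1$ is at most $(2-\theta+o(1))\sqrt n$ in probability. Since $2-\theta<1/\theta$, the suprema over $\tau\ge0$ and over $\tau\ge1$ coincide with probability tending to one. By (5), the total variation distance between the laws of $M_n(w)-w$ and $\|X\|^2/(2w)$ then tends to zero. This proves part 3. ∎
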